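# Bounding the effects of spatially correlated treatment allocation programs by independent ones

Claude

*Autonomous unpublished manuscript*

**Abstract.** When units interfere, the effect of a treatment allocation program depends on the joint distribution of the treatments. Papadogeorgou, Mealli and Zigler proposed programs in which a spatial random effect makes nearby units adopt treatment together. We ask how large a change in adoption this correlation can be worth when interference is monotone and otherwise arbitrary. We show that a program with Gaussian random effects lies, in the stochastic order, between two explicit independent programs. These are obtained from a beta distribution whose parameters are the extreme eigenvalues of the correlation matrix, and neither parameter can be improved. For nonnegative correlations the bounds become $L^r$ norms, which are attained for every integer $r$. For logistic programs with arbitrary random effects, we find the exact shift of the intercept that compensates for the random effects at every level of adoption. None of the bounds involves the cluster size directly. Finally, we show that the bounds can be estimated from a number of clusters polynomial in the cluster size, in settings where a shorter interval would require exponentially many.

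## 1. Introduction

Causal effects under partial interference are usually defined by averaging potential outcomes over a counterfactual distribution for the treatments in a cluster (Hudgens and Halloran, 2008; Tchetgen Tchetgen and VanderWeele, 2012). Papadogeorgou, Mealli and Zigler (2019), henceforth PMZ, proposed two such distributions for incentives that leave adoption to the units. In the first, units adopt independently, with log odds given by their covariates and an intercept representing the incentive. The second adds a spatial random effect to the log odds.

The simulations and data analysis of PMZ use only the first program. Barkley et al. (2020) allowed one random effect shared by the whole cluster, and Lee, Zeng and Hudgens (2022) developed efficient estimators for general programs in clusters of bounded size. To our knowledge, the relation between the two PMZ programs has not been studied. We ask what change in the incentive makes independent adoption at least as effective as correlated adoption, whatever the pattern of interference. Under monotone interference (Manski, 2013; Choi, 2017), this is a question of stochastic domination by a product distribution.

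Several results bear on that question. Liggett, Schonmann and Stacey (1997) treated dependence of finite range. Liggett and Steif (2006, Corollary 1.1) found the optimal bound when all units share one random treatment probability. For Gaussian vectors, the Hölder and reverse Hölder inequalities of Chen, Dafnis and Paouris (2015) control the probabilities that all, or none, of a set of units are treated. Most recently, Li (2026) solved the fractional version of Talagrand's discrete convexity problem. Fang and Wang (2026) adapted Li's method to show that a random set with small inclusion probabilities is dominated by a product distribution after independent thinning. Related work can be found in Park and Talagrand (2026).

Our main result, Theorem 1, extends the scalar inequalities of Chen et al. to all monotone functions of the treatments, and the bound of Liggett and Steif to arbitrary nonnegative Gaussian correlations. It needs no finite range, summability of correlations, or thinning. Theorem 2 extends the result of Fang and Wang from odds taking two values to arbitrary random odds, and adds the converse. The main new tool is a decomposition of the Hessian of a monotone response into two positive semidefinite matrices with known diagonals.

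The estimands are introduced in §2 and the bounds in §3. Population-level programs are considered in §4, and estimation in §5. We discuss limitations in §6. Proofs are in the appendices.

## 2. Estimands under independent and correlated allocation

### 2.1 Average potential outcomes

Cluster $i$ has $n_i$ units, covariates $\mathbf L_i$ (including locations), treatments $\mathbf A_i$, and potential outcomes $Y_{ij}(\mathbf a)$ for $\mathbf a\in\{0,1\}^{n_i}$. We drop $i$ when discussing a single cluster. An allocation program is a distribution $Q$ on $\{0,1\}^n$, which may depend on $\mathbf L$. The group average potential outcome of PMZ, and its overall counterpart, are

$$
\overline Y(a;Q)=\frac1n\sum_{j=1}^n E_Q\{Y_j(\mathbf A)\mid A_j=a\},\qquad
\overline Y(*;Q)=\frac1n\sum_{j=1}^n E_Q\{Y_j(\mathbf A)\}.
$$

These expectations hold the potential outcomes fixed. For $a\in\{0,1,*\}$, let $\mu(a;Q)$ be the mean of $\overline Y(a;Q)$ over the super-population of clusters.

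**Assumption 1.** *Monotonicity. Each $Y_{ij}(\cdot)$ takes values in $[0,1]$ and is nondecreasing in every coordinate.*

For emission controls, this says that an additional installation never worsens air quality. No network or exposure mapping is assumed.

Write $Q\preceq P$ if $E_Qm\le E_Pm$ for every nondecreasing $m:\{0,1\}^n\to\mathbb R$. It suffices to check indicators of increasing events. Equivalently, $\overline Y(*;Q)\le\overline Y(*;P)$ for all outcomes satisfying Assumption 1.

### 2.2 The counterfactual treatment allocation programs

Let $\mathrm{Ber}(q)$ be the product distribution with probabilities $q=(q_1,\dots,q_n)$, and let $\eta_j=\delta^TL_j$. The independent and correlated programs of PMZ are

$$
P_\xi=\mathrm{Ber}\{\mathrm{expit}(\xi+\eta)\},\qquad
Q_\xi=E_\theta\,\mathrm{Ber}\{\mathrm{expit}(\xi+\eta+\theta)\},
\tag{2.1}
$$

where $\xi$ is a scalar intercept and $\theta\in\mathbb R^n$ is a random effect. We write $P^\alpha$ and $Q^\alpha$ when the intercept is chosen to make the expected treated proportion equal to $\alpha$.

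## 3. Independent programs that bound a correlated program

### 3.1 Gaussian random effects

We first allow an arbitrary link. Let $Z\sim N(0,C)$ for a correlation matrix $C$, let $p_j:\mathbb R\to[0,1]$ be measurable, and define

$$
Q=E\,\mathrm{Ber}\{p_1(Z_1),\dots,p_n(Z_n)\}.
$$

The choice $p_j(z)=\mathrm{expit}(\xi+\eta_j+\sigma z)$ gives (2.1) with $\theta\sim N(0,\sigma^2C)$. For $r>0$ and $s\ge0$, put

$$
B(p)=\int_0^p t^{r-1}(1-t)^{s-1}\,dt,
$$

$$
q_j^+=B^{-1}\big[E\,B\{p_j(Z_j)\}\big],\qquad
q_j^-=1-B^{-1}\big[E\,B\{1-p_j(Z_j)\}\big],
\tag{3.1}
$$

where $B^{-1}(\infty)=1$ if $s=0$.

**Theorem 1.**

*(a) The relation*

$$
\mathrm{Ber}(q^-)\preceq Q\preceq\mathrm{Ber}(q^+)
\tag{3.2}
$$

*holds for every choice of $p_1,\dots,p_n$ if and only if all eigenvalues of $C$ lie in $[s,r]$.*

*(b) Suppose that $C$ has nonnegative entries and largest eigenvalue at most $r$, and that every $p_j$ is nondecreasing. Then (3.2) holds with $s=1$, that is, with*

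$$
q_j^+=\big[E\,p_j(Z_j)^r\big]^{1/r},\qquad
q_j^-=1-\big[E\{1-p_j(Z_j)\}^r\big]^{1/r}.
\tag{3.3}
$$

*(c) Let $r$ be an integer. Suppose the units form independent blocks of size $r$, with $Z_j$ and $p_j$ common within each block. Then the bounds (3.3) are attained, by the events that all units of a block are treated and that at least one is.*

Part (a) takes a simple form when each $A_j$ is the indicator of an event for $Z_j$, as in a spatial probit model. If $s>0$ and $P(A_j=1)=\pi_j$, then $q_j^+$ is the $\pi_j$-quantile of the $\mathrm{Beta}(r,s)$ distribution, and $q_j^-$ is the $\pi_j$-quantile of $\mathrm{Beta}(s,r)$. This covers the excursion sets of every stationary Gaussian field on $\mathbb Z^d$ whose spectral density is bounded away from zero and infinity.

### 3.2 Arbitrary random effects

For the logistic link, we can find exactly which change of incentive suffices at all levels of adoption simultaneously. For a vector $v$ and a set of units $S$, write $v_S=\sum_{j\in S}v_j$.

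**Theorem 2.** *Fix $\eta,c\in\mathbb R^n$, and let $\theta$ have any distribution. Then $Q_\xi\preceq\mathrm{Ber}\{\mathrm{expit}(\xi+\eta+c)\}$ for every $\xi$ if and only if*

$$
E\,e^{\theta_S}\le e^{c_S}\quad\text{for every set }S.
$$

*Consequently, the smallest constants for which $P_{\xi-\kappa^-}\preceq Q_\xi\preceq P_{\xi+\kappa^+}$ for every $\xi$ are*

$$
\kappa^\pm=\max_{S\neq\emptyset}\frac1{|S|}\log E\,e^{\pm\theta_S}.
$$

*For $\theta\sim N(0,\Sigma)$, both equal*

$$
\kappa=\max_{S\ne\emptyset}\frac{\mathrm{Var}(\theta_S)}{2|S|}\le\frac{\lambda_{\max}(\Sigma)}2 .
\tag{3.4}
$$

Sufficiency extends by continuity to $\theta_j=-\infty$. The case $\theta_j\in\{-\infty,0\}$, with $\eta$ and $c$ constant, is the theorem of Fang and Wang (2026).

An analyst must also choose the covariance matrix of the counterfactual program. The next result bounds the consequences of that choice.

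**Proposition 1.** *Let $Q_\xi$ and $Q'_\xi$ be given by (2.1) with random effects $N(0,\Sigma)$ and $N(0,\Sigma')$. Then $Q_\xi\preceq Q'_{\xi+c}$ for $c=\|\Sigma-\Sigma'\|_{\mathrm{op}}/2$. The factor $1/2$ cannot be reduced.*

### 3.3 Bounds on average potential outcomes

The estimands of PMZ condition on $A_j=a$, which under $Q_\xi$ is informative about the other units. Let $\theta\sim N(0,\Sigma)$ with $\Sigma=\sigma^2C$. Set $\omega=\max_{j\ne k}|\Sigma_{jk}|$ for $a\in\{0,1\}$, and $\omega=0$ for $a=*$. Let $q^\pm(\xi)$ be the bounds that Theorem 1(a) or 1(b) gives for $Q_\xi$, and define

$$
\begin{aligned}
\xi^+&=\min\Big[\xi+\omega+\kappa,\ \max_k\{\mathrm{logit}\,q_k^+(\xi+\omega)-\eta_k\}\Big],\\
\xi^-&=\max\Big[\xi-\omega-\kappa,\ \min_k\{\mathrm{logit}\,q_k^-(\xi-\omega)-\eta_k\}\Big].
\end{aligned}
\tag{3.5}
$$

**Corollary 1.** *Under Assumption 1, for $a\in\{0,1,*\}$,*

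$$
\overline Y(a;P_{\xi^-})\le\overline Y(a;Q_\xi)\le\overline Y(a;P_{\xi^+}).
$$

Bounds on direct and indirect effects follow by subtraction.

**Example 3.1.** Take no covariates, $\sigma=0.5$, $C_{jk}=0.6^{|j-k|}$ and $\alpha=1/2$. Every row sum of $C$ is below $4$, so (3.3) applies with $r=4$ and gives $q^-\approx0.46$ and $q^+\approx0.54$. For any cluster size and any monotone interference, the overall outcome of this program therefore lies between those of independent adoption at about 46% and 54%. The shift (3.4), which must work at every $\alpha$, approaches $0.5$ in large clusters and gives the wider range of 38% to 62%.

## 4. Population-level treatment allocation programs

PMZ also consider interventions under which $\alpha$ is drawn from a distribution $F_\alpha$. Their estimand is $\overline Y(a;Q,F_\alpha)=\int\overline Y(a;Q^\alpha)\,dF_\alpha(\alpha)$, and similarly for $P$.

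**Corollary 2.** *In the setting of Corollary 1, let $d=\kappa/2+\omega/4$. Then*

$$
\big|\overline Y(a;Q,F_\alpha)-\overline Y(a;P,F_\alpha)\big|\le\sup_tF_\alpha([t,t+d]).
$$

If $F_\alpha$ has density at most $D$, the difference is at most $Dd$, however large the cluster. Cluster-level estimands have no such stability. For every $\sigma>0$ and $\alpha\in(0,1)$, the difference $\overline Y(a;Q^\alpha)-\overline Y(a;P^\alpha)$ can tend to $1$ as $n$ grows, even if the random effect is shared only within pairs (Appendix D).

## 5. Estimating the bounds

### 5.1 Estimators for known propensity score

We observe $N$ independent and identically distributed clusters. As in the application of PMZ, the observed and counterfactual programs share the coefficients $\delta$.

**Assumption 2.** *Ignorability and observed allocation. Given $\mathbf L_i$, the treatment $\mathbf A_i$ is independent of the potential outcomes and has the known distribution $f=\int P_b\,g(b)\,db$, where $g$ is a density.*

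The weighting estimator of PMZ for an independent program is

$$
\widehat Y_i(a;\xi)=\frac{P_\xi(\mathbf A_i)}{f(\mathbf A_i)}\,\frac1{n_i}\sum_{j=1}^{n_i}\frac{I(A_{ij}=a)}{P_\xi(A_{ij}=a)}\,Y_{ij},
$$

where the ratio inside the sum is omitted for $a=*$. Let $\widehat\mu^\pm=N^{-1}\sum_i\widehat Y_i(a;\xi_i^\pm)$, with $\xi_i^\pm$ from (3.5).

**Proposition 2.** *Let Assumptions 1 and 2 hold, with $n_i\le n$. Suppose that $g\ge g_0>0$ within distance $1$ of every $\xi_i^\pm$, and that all unit-level probabilities under $P_{\xi_i^\pm}$ lie in $[\rho,1-\rho]$. Put $v=\sqrt n/(Ng_0\rho^2)$. Then*

$$
\Big[\widehat\mu^--\sqrt{2v/\beta},\ \ \widehat\mu^++\sqrt{2v/\beta}\Big]
\tag{5.1}
$$

*contains $\mu(a;Q)$ with probability at least $1-\beta$.*

### 5.2 A lower bound for large clusters

The estimand $\mu(a;Q)$ is point identified under Assumption 2, so one might hope for a much shorter interval. In large clusters this can require exponentially many observations.

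Let $Q_0$ have full support on $\{0,1\}^k$. Let $\underline q$ be the largest, and $\overline q$ the smallest, common probability such that $\mathrm{Ber}(\underline q)\preceq Q_0\preceq\mathrm{Ber}(\overline q)$. Consider clusters of size $n=kM$ without covariates, and the program $Q=Q_0^{\otimes M}$.

**Theorem 3.** *Under Assumption 2, let $J$ be an interval that covers $\mu(a;Q)$ with probability at least $1-\beta$ for every outcome distribution satisfying Assumption 1. Let $h:[0,1]\to[0,1]$ be continuous and nondecreasing, and let $\epsilon>0$. There are $c>0$ and $n_0$, depending only on $(Q_0,h,\epsilon)$, such that if $n\ge n_0$ and $Y_{ij}(\mathbf a)=h(n^{-1}\sum_l a_l)$, then*

$$
P\big\{\inf J\le h(\underline q)+\epsilon,\ \ \sup J\ge h(\overline q)-\epsilon\big\}\ge1-2\beta-2Ne^{-cn}.
$$

For logistic programs with the blocks of Theorem 1(c), $\underline q$ and $\overline q$ are exactly the values (3.3). Take $a=*$ and let $n\to\infty$ with $N/\sqrt n\to\infty$ and $\log N=o(n)$. Then (5.1) converges in probability to $[h(q^-),h(q^+)]$. By Theorem 3, every uniformly valid interval reaches both of these endpoints, up to $\epsilon$, with limiting probability at least $1-2\beta$. This holds even though the true outcomes depend only on the treated proportion.

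## 6. Discussion

Under monotone interference, spatial correlation in adoption is worth at most an explicit change in the incentive. That change is controlled by the spectrum of the correlation matrix, so it stays bounded in large clusters when correlations decay quickly enough. Estimates for independent programs can therefore be reused as bounds for correlated ones.

The results have several limitations. Theorem 1(a) identifies the best parameters $r$ and $s$ for every $C$, but we do not claim that (3.1) is the best bound for each fixed choice of the $p_j$. We also do not claim that the correction $\omega$ is optimal. The upper and lower bounds of §5 are matched only for the overall outcome with block correlations. Proposition 2 takes the propensity score as known and has conservative constants.

## Appendices

### A. The probability of an increasing event

Identify a treatment vector with its set $S$ of treated units. Fix an increasing event $U$. For $u\in\mathbb R^n$, let $q=\mathrm{expit}(u)$ and let $R(u)$ be the probability of $U$ under $\mathrm{Ber}(q)$. Define

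$$
\langle\phi,\psi\rangle_u=\sum_S\phi(S)\psi(S)e^{u_S},\qquad e_0(S)=I(S=\emptyset).
$$

Let $V$ be the span of the functions $S\mapsto I(T\subseteq S)$ over $T\notin U$. This space does not depend on $u$.

**Lemma 1.** $R(u)=\min_{\psi\in V}\|e_0-\psi\|_u^2$.

This is an instance of the classical extremal property of Christoffel functions. The orthonormal basis in its proof is the one used by Li (2026). For odds taking two values, an upper bound of the kind it implies appears in Fang and Wang (2026, Proposition 3.3). We need the equality because we will differentiate it.

*Proof.* Put $\zeta=\prod_j(1+e^{u_j})$, so that $S$ has probability $e^{u_S}/\zeta$. The functions

$$
\chi_T(S)=\prod_{j\in T}\frac{I(j\in S)-q_j}{\sqrt{q_j(1-q_j)}}
$$

form an orthonormal basis of $L^2\{\mathrm{Ber}(q)\}$. The complement of $U$ is closed under taking subsets, so $V=\mathrm{span}\{\chi_T:T\notin U\}$. Also $E(e_0\chi_T)=(-1)^{|T|}e^{u_T/2}/\zeta$. By Parseval's identity, the minimum equals $\zeta\sum_{T\in U}e^{u_T}/\zeta^2=R(u)$. ∎

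**Lemma 2.** *At every $u$, there are positive semidefinite matrices $G^+$ and $G^-$ such that*

$$
\nabla^2R=G^+-G^-,\qquad G^+_{jj}=(1-q_j)\,\partial_jR,\qquad G^-_{jj}=q_j\,\partial_jR.
\tag{A.1}
$$

*Moreover, for $j\ne k$,*

$$
\partial_j\partial_kR\le\big(G^+_{jj}G^+_{kk}\big)^{1/2}.
\tag{A.2}
$$

*Proof.* Let $\Pi$ be the orthogonal projection onto $V$ for $\langle\cdot,\cdot\rangle_u$, and let $\phi=e_0-\Pi e_0$. The residual $\phi$ is smooth in $u$, and $\partial_j\phi\in V$. Let $N_j$ denote multiplication by $I(j\in S)$.

Differentiating the normal equations $\langle\phi,\psi\rangle_u=0$, $\psi\in V$, gives $\langle\partial_j\phi+N_j\phi,\psi\rangle_u=0$. Hence $\partial_j\phi=-\Pi N_j\phi$. Since $R=\|\phi\|_u^2$ and $\phi\perp V$,

$$
\partial_jR=\langle\phi,N_j\phi\rangle_u=\|N_j\phi\|_u^2,
$$

$$
\partial_k\partial_jR=\langle N_j\phi,N_k\phi\rangle_u+2\langle N_j\phi,\partial_k\phi\rangle_u=\langle N_j\phi,(\mathrm{Id}-2\Pi)N_k\phi\rangle_u .
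$$

Let $G^+$ be the Gram matrix of the vectors $(\mathrm{Id}-\Pi)N_j\phi$, and $G^-$ that of the vectors $\Pi N_j\phi$. Then $\nabla^2R=G^+-G^-$ and $G^+_{jj}+G^-_{jj}=\partial_jR$. Because $R$ is affine in $q_j$, we also have $G^+_{jj}-G^-_{jj}=\partial_j^2R=(1-2q_j)\partial_jR$. These two equations give (A.1).

For $k\neq j$, the function $\partial_jR$ is nonnegative and affine in $q_k$. It therefore equals $x(1-q_k)+yq_k$ with $x,y\ge0$ not depending on $q_k$, and

$$
\partial_k\partial_jR=q_k(1-q_k)(y-x)\le(1-q_k)\partial_jR .
$$

By symmetry, $\partial_k\partial_jR\le(1-q_j)\partial_kR$ as well. The geometric mean of these two nonnegative bounds gives (A.2). ∎

### B. Proofs of the domination results

**Proof of Theorem 1.**

*Proof of sufficiency in (a).* Fix $U$ and $R$ as in Appendix A, and suppose first that $\epsilon\le p_j\le1-\epsilon$. We interpolate along a Brownian motion, following the method of Neveu (1976) for hypercontractivity; see also Ledoux (2014).

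Let $W$ be a Brownian motion with $\mathrm{Cov}\{W(t)\}=tC$. Define

$$
H_j(t,x)=E\,B\{p_j(x+\sqrt{1-t}\,Z_j)\},\qquad M_j(t)=H_j\{t,W_j(t)\}.
$$

For $t<1$, $H_j$ is smooth and solves the backward heat equation. Thus $M_j$ is a bounded martingale with $dM_j=\partial_xH_j\,dW_j$. By martingale convergence, $M_j(t)\to B[p_j\{W_j(1)\}]$ almost surely as $t\uparrow1$.

Put $\Psi=B\circ\mathrm{expit}$. With $q=\mathrm{expit}(u)$,

$$
\Psi'(u)=q^r(1-q)^s,\qquad \Psi''(u)/\Psi'(u)=r(1-q)-sq .
$$

Let $u_j(t)=\Psi^{-1}\{M_j(t)\}$, which stays in a compact interval, and let $\gamma_j=\partial_xH_j/\Psi'(u_j)$. Itô's formula gives

$$
du_j=\gamma_j\,dW_j-\tfrac12\gamma_j^2\{r(1-q_j)-sq_j\}\,dt .
$$

By Itô's formula and (A.1), twice the drift of $R\{u(t)\}$ is

$$
\sum_{j,k}C_{jk}\gamma_j\gamma_k\,\partial_j\partial_kR-\sum_j\gamma_j^2\big(rG^+_{jj}-sG^-_{jj}\big).
\tag{B.1}
$$

With $\Gamma=\mathrm{diag}(\gamma)$, this equals

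$$
-\mathrm{tr}\{(rI_n-C)\,\Gamma G^+\Gamma\}-\mathrm{tr}\{(C-sI_n)\,\Gamma G^-\Gamma\}.
$$

Each trace is that of a product of two positive semidefinite matrices, so the drift is nonpositive. Hence $R\{u(t)\}$ is a bounded local supermartingale, and therefore a supermartingale. It starts at $R(\mathrm{logit}\,q^+)$, and its expectation tends to $Q(U)$ as $t\uparrow1$. This proves $Q\preceq\mathrm{Ber}(q^+)$.

For general $p_j$, let $p_j^\epsilon$ be its truncation to $[\epsilon,1-\epsilon]$. The corresponding programs converge to $Q$ as $\epsilon\to0$. Since $B(p_j^\epsilon)\le B(p_j)+B(\epsilon)$, the corresponding upper probabilities have limit superior at most $q_j^+$. The upper bound follows. The lower bound is the upper bound applied to $\mathbf 1-\mathbf A$.

*Proof of necessity in (a).* Take $p_j(z)=\mathrm{expit}(\xi+t_jz)$ for $t\in\mathbb R^n$. We have $\Psi(u)\le e^{ru}/r$, with ratio tending to $1$ as $u\to-\infty$. By dominated convergence, as $\xi\to-\infty$,

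$$
q_j^+\sim e^{\xi+rt_j^2/2},\qquad Q(\mathbf A=\mathbf 1)\sim e^{n\xi+t^TCt/2}.
$$

The inequality $Q(\mathbf A=\mathbf 1)\le\prod_jq_j^+$ then forces $t^TCt\le r\|t\|^2$.

If $s=0$ there is nothing more to prove. Otherwise $\Psi(\infty)-\Psi(u)\le e^{-su}/s$, with ratio tending to $1$ as $u\to\infty$. Thus, as $\xi\to\infty$,

$$
1-q_j^+\sim e^{-\xi+st_j^2/2},\qquad Q(\mathbf A=\mathbf 0)\sim e^{-n\xi+t^TCt/2}.
$$

The inequality $Q(\mathbf A=\mathbf 0)\ge\prod_j(1-q_j^+)$ forces $t^TCt\ge s\|t\|^2$.

*Proof of (b).* Repeat the sufficiency argument with $s=1$. The functions $p_j$ are all monotone in the same direction, so $\gamma_j\gamma_k\ge0$. The same is true for the functions $1-p_j$ used in the lower bound. Put $z_j=|\gamma_j|(G^+_{jj})^{1/2}$. Applying (A.1) on the diagonal and (A.2) off it, the first sum in (B.1) is at most

$$
z^TCz-\sum_j\gamma_j^2G^-_{jj}\le\sum_j\gamma_j^2\big(rG^+_{jj}-G^-_{jj}\big).
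$$

The drift is again nonpositive, and the rest of the argument is unchanged.

*Proof of (c).* The largest eigenvalue of $C$ is $r$. A block is fully treated with probability $E\,p_j(Z_j)^r=(q_j^+)^r$, and fully untreated with probability $(1-q_j^-)^r$. ∎

**Proof of Theorem 2.** Assume the moment inequalities. Fix $U$, put $u=\xi+\eta+c$, and let $\phi$ be the optimal residual of Lemma 1 at $u$. Since $V$ does not depend on $u$, the same residual is feasible at $\xi+\eta+\theta$. Therefore

$$
Q_\xi(U)=E\,R(\xi+\eta+\theta)\le\sum_S\phi(S)^2e^{u_S}\,E\,e^{\theta_S-c_S}\le R(u).
$$

Conversely, assume domination and consider the event that all units of $S$ are treated. Divide both probabilities by $e^{|S|\xi+\eta_S}$ and let $\xi\downarrow-\infty$. Monotone convergence gives $Ee^{\theta_S}\le e^{c_S}$.

Taking $c$ constant gives $\kappa^+$, and passing to $\mathbf 1-\mathbf A$ gives $\kappa^-$. For Gaussian $\theta$, $\log Ee^{\pm\theta_S}=\mathrm{Var}(\theta_S)/2$. ∎

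**Proof of Proposition 1.** Let $\theta_t\sim N\{0,(1-t)\Sigma+t\Sigma'\}$. All derivatives of $R$ are bounded, so Gaussian integration by parts gives

$$
\frac d{dt}E\,R(\xi+ct+\eta+\theta_t)=E\Big[c\sum_j\partial_jR+\tfrac12\mathrm{tr}\{(\Sigma'-\Sigma)\nabla^2R\}\Big].
$$

By (A.1), the trace is at most $2c\,(\mathrm{tr}\,G^++\mathrm{tr}\,G^-)=2c\sum_j\partial_jR$ in absolute value. The derivative is therefore nonnegative, and integrating over $[0,1]$ proves the claim. For $\Sigma=\sigma^2I_n$ and $\Sigma'=0$, Theorem 2 shows that no smaller shift works for all $\xi$. ∎

### C. Proofs for the average potential outcomes

**Proof of Corollary 1.** For $a=*$, the result follows directly from Theorems 1 and 2.

Let $a\in\{0,1\}$. Conditioning on $A_j=a$ multiplies the density of $\theta$ by a function of $\theta_j$ whose logarithmic derivative lies in $[-1,1]$. The conditional law of $\theta_j$ thus lies between $N(-\sigma^2,\sigma^2)$ and $N(\sigma^2,\sigma^2)$ in the likelihood ratio order. By quantile coupling, it is the law of $\theta_j+\tau\sigma^2$ for some function $\tau$ of $\theta_j$ with $|\tau|\le1$.

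The residual $\theta-C_{\cdot j}\theta_j$ is independent of $\theta_j$ and is unaffected by the conditioning. Hence the conditional law of $\theta$ is that of $\theta+\tau\Sigma_{\cdot j}$, and every coordinate $k\ne j$ moves by at most $\omega$. Given $\theta$, the treatments remain independent. As distributions of $\mathbf A_{-j}$, it follows that

$$
P_{\xi^-}\preceq Q_{\xi-\omega}\preceq Q_\xi(\,\cdot\mid A_j=a)\preceq Q_{\xi+\omega}\preceq P_{\xi^+},
$$

where the outer relations come from Theorems 1 and 2. Apply this to $Y_j(a,\cdot)$ and average over $j$. ∎

**Proof of Corollary 2.** The function $\bar p(\xi)=n^{-1}\sum_j\mathrm{expit}(\xi+\eta_j)$ has derivative at most $1/4$. If $Q^\alpha=Q_\xi$, Theorem 2 gives $\bar p(\xi-\kappa)\le\alpha\le\bar p(\xi+\kappa)$. Hence $\bar p(\xi^+)\le\alpha+d$ and $\bar p(\xi^-)\ge\alpha-d$.

Let $y(\alpha)=\overline Y(a;P^\alpha)$, extended outside $(0,1)$ by its limits. Corollary 1 yields

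$$
y(\alpha-d)\le\overline Y(a;Q^\alpha)\le y(\alpha+d).
$$

The function $y$ is nondecreasing, and its Stieltjes measure has mass at most $1$. By Fubini's theorem,

$$
\int\{y(\alpha+d)-y(\alpha)\}\,dF_\alpha(\alpha)\le\int F_\alpha([t-d,t])\,dy(t)\le\sup_tF_\alpha([t,t+d]).
$$

The other direction is identical. ∎

### D. Proofs of the estimation results

**Proof of Proposition 2.** Fix a cluster and $\xi\in\{\xi_i^-,\xi_i^+\}$. Let $K=\sum_jA_{ij}$ and $\ell(b)=\sum_j\log(1+e^{b+\eta_j})$, so that $\ell''\le n/4$. For $|t|\le n^{-1/2}$,

$$
\frac{P_{\xi+t}(\mathbf A_i)}{P_\xi(\mathbf A_i)}=e^{tK-\ell(\xi+t)+\ell(\xi)}\ge e^{-1/8}e^{t\{K-\ell'(\xi)\}} .
$$

Integrating over this symmetric interval gives $f/P_\xi\ge2e^{-1/8}g_0n^{-1/2}\ge g_0n^{-1/2}$.

The weight $w=P_\xi/f$ is thus at most $\sqrt n/g_0$, and it has mean $1$. Since $0\le\widehat Y_i\le w/\rho$, we obtain $\mathrm{Var}(\widehat\mu^\pm)\le v$. By ignorability, $E\widehat\mu^\pm=\mu(a;P_{\xi^\pm})$. Corollary 1 and Chebyshev's inequality complete the proof. ∎

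**Proof of Theorem 3.** Choose $0<q'<q''<\overline q$ with $h(q')\ge h(\overline q)-\epsilon/2$. By the definition of $\overline q$, some increasing event $U\subset\{0,1\}^k$ is strictly more likely under $Q_0$ than under $\mathrm{Ber}(q'')$. Let $t$ be the midpoint of these two probabilities. Let $\mathcal E$ be the increasing event that at least $tM$ of the $M$ blocks lie in $U$. Writing $\bar a=n^{-1}\sum_la_l$, define

$$
Y^+_{ij}(\mathbf a)=\max\{h(\bar a),\ h(q')I(\mathbf a\in\mathcal E)\}.
$$

These outcomes satisfy Assumption 1, and differ from $h(\bar a)$ only on $\mathcal E\cap\{\bar a<q'\}$.

The observed allocation is a mixture of distributions $\mathrm{Ber}(p)$ with a common probability $p$. By Hoeffding's inequality, there is $c>0$ such that $\mathcal E$ has probability at most $e^{-cn}$ when $p\le q''$, and $\{\bar a<q'\}$ has probability at most $e^{-cn}$ when $p>q''$. The distributions of the data under the two sets of outcomes are therefore within $Ne^{-cn}$ in total variation.

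Under $Q$, whether or not we condition on one unit's treatment, at least $M-1$ blocks are independent with law $Q_0$. So the probability of $\mathcal E$ tends to $1$, uniformly over that unit. For large $n$, the estimand under $Y^+$ is then at least $h(\overline q)-\epsilon$. Coverage under $Y^+$ implies that, under the original outcomes,

$$
P\{\sup J\ge h(\overline q)-\epsilon\}\ge1-\beta-Ne^{-cn}.
$$

The same argument applied to $1-Y_{ij}(\mathbf 1-\mathbf a)$ handles $\inf J$, and a union bound finishes the proof. ∎

For the claim at the end of §4, take no covariates and blocks of size $2$. Since $\sigma>0$, we have $\alpha=E\,p_j(Z_j)<\{E\,p_j(Z_j)^2\}^{1/2}=\overline q$. Choose $q''\in(\alpha,\overline q)$ above and set $Y_j(\mathbf a)=I(\mathbf a\in\mathcal E)$. Then $\overline Y(a;Q^\alpha)\to1$ and $\overline Y(a;P^\alpha)\to0$.

## References

Barkley, B. G., Hudgens, M. G., Clemens, J. D., Ali, M. and Emch, M. E. (2020). Causal inference from observational studies with clustered interference, with application to a cholera vaccine study. *Annals of Applied Statistics* **14**. arXiv:1711.04834.

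Chen, W.-K., Dafnis, N. and Paouris, G. (2015). Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Advances in Mathematics* **280**, 643–689.

Choi, D. (2017). Estimation of monotone treatment effects in network experiments. *Journal of the American Statistical Association* **112**, 1147–1155.

Fang, X. and Wang, T. (2026). A note on a result of Chen Li: the thinning problem via the kernel method. arXiv:2609.18458.

Hudgens, M. G. and Halloran, M. E. (2008). Toward causal inference with interference. *Journal of the American Statistical Association* **103**, 832–842.

Ledoux, M. (2014). Remarks on Gaussian noise stability, Brascamp–Lieb and Slepian inequalities. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 2116. Springer.

Lee, C., Zeng, D. and Hudgens, M. G. (2022). Efficient nonparametric estimation of stochastic policy effects with clustered interference. arXiv:2212.10959.

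Li, C. (2026). On $p$-spread measures. arXiv:2609.08967.

Liggett, T. M., Schonmann, R. H. and Stacey, A. M. (1997). Domination by product measures. *Annals of Probability* **25**, 71–95.

Liggett, T. M. and Steif, J. E. (2006). Stochastic domination: the contact process, Ising models and FKG measures. *Annales de l'Institut Henri Poincaré B* **42**, 223–243.

Manski, C. F. (2013). Identification of treatment response with social interactions. *Econometrics Journal* **16**, S1–S23.

Neveu, J. (1976). Sur l'espérance conditionnelle par rapport à un mouvement brownien. *Annales de l'Institut Henri Poincaré B* **12**, 105–109.

Papadogeorgou, G., Mealli, F. and Zigler, C. M. (2019). Causal inference with interfering units for cluster and population level treatment allocation programs. *Biometrics* **75**, 778–787. arXiv:1711.01280.

Park, J. and Talagrand, M. (2026). AI's solution of Conjecture 9.1. arXiv:2609.33644.

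Tchetgen Tchetgen, E. J. and VanderWeele, T. J. (2012). On causal inference in the presence of interference. *Statistical Methods in Medical Research* **21**, 55–75.
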